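# Tight Integrality Gaps for the Master LP of Binary Matrix Factorisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column generation for rank-$k$ binary matrix factorisation under Boolean arithmetic takes its dual bounds from a master LP with one variable per rank-1 binary matrix. We determine how large the factorisation error can be when this LP has value zero. For every $\varepsilon>0$ and every sufficiently large $k$ we construct a matrix $X$ without missing entries whose master LP at rank $k$ has value zero, although for every $r$ each rank-$r$ factorisation has squared Frobenius error at least $(e^{-r/k}-\varepsilon)\|X\|_F^2$. This matches the guarantee of randomised rounding. The bound holds even though a factorisation may cover zeros and pays only once for each covered zero. When missing entries are allowed, we show for every $k\ge2$ that the worst additive integrality gap of the formulation MIP(1) of Günlük, Hauser and Kovács is exactly $(1-1/k)^k$ times the number of ones.

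**MSC classification:** 90C10

## 1. Introduction.

Let $X$ be a binary matrix, possibly with missing entries, and let $E$ and $\overline E$ be the positions of its ones and zeros. A *rectangle* is a set $a\times b$, where $a$ is a set of rows and $b$ is a set of columns. A rank-$r$ factorisation under Boolean arithmetic is a list of at most $r$ rectangles. If their union is $Z$, its squared Frobenius error is $|E\setminus Z|+|\overline E\cap Z|$. We write $\zeta_r(X)$ for the smallest such error. The rank-$k$ binary matrix factorisation problem ($k$-BMF) asks for a factorisation attaining $\zeta_k(X)$.

Günlük, Hauser and Kovács [9] bound $\zeta_k(X)$ from below by a master LP that distributes a total weight of $k$ over all rectangles. They prove that the bound is positive whenever the isolation number of $X$ exceeds $k$. They also show that it vanishes for $k=3$ on
$$
J_4-I_4=\begin{bmatrix}0&1&1&1\\1&0&1&1\\1&1&0&1\\1&1&1&0\end{bmatrix},
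$$
whose Boolean rank is 4. The failure here is slight, as the best rank-3 factorisation makes a single error. We ask how much of the data can remain unexplained when the master LP reports a perfect fit.

### 1.1. Related work.

The master formulation was introduced in [13] and analysed in [9]. Its LP value is zero exactly when the fractional rectangle cover number of $X$, studied by Karchmer, Kushilevitz and Nisan [11], is at most $k$. The Boolean rank exceeds this number by a factor of at most $1+\ln|E|$ [14]. A logarithmic factor occurs for $J_n-I_n$, which has fractional cover number at most 4 and Boolean rank about $\log_2n$ [8]. See [16] for a recent survey of the Boolean rank. Such separations concern exact factorisation: $J_n-I_n$ has relative error $1/(n-1)$ already at rank 1.

If zeros may not be covered, $k$-BMF is a case of maximum coverage, and a $(1-1/e)$-approximation for this variant appears in [3]. The maximum coverage LP has integrality gap $1-1/e$ on general set systems [7, 1], while better roundings exist for some structured ones [5]. The general gap examples do not settle our question, for two reasons. First, once $X$ is fixed, all its rectangles are available, including unintended ones. Second, a factorisation may cover zeros, and many rectangles can share the cost of one zero. We know of no earlier result that determines the gap for $k$-BMF.

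### 1.2. Our contribution.

Our main result concerns matrices without missing entries.

**Theorem 1.** *For every $\varepsilon>0$ and every sufficiently large $k$ there is a nonzero binary matrix $X$ without missing entries whose master LP at rank $k$ has value zero, and for which*
$$\zeta_r(X)\ge(e^{-r/k}-\varepsilon)|E|\qquad\text{for all }r\ge1 .$$

When the LP value is zero, randomised rounding gives $\zeta_r(X)\le e^{-r/k}|E|$, so the bound is tight at all ranks simultaneously. In particular, the best rank-$k$ factorisation can have relative error above $36\%$. To reach a fixed relative error $\delta\in(0,1)$, rank $(1+o(1))k\ln(1/\delta)$ is sufficient and, in the worst case, necessary as $k\to\infty$.

With missing entries, a much simpler construction gives the exact constant for each $k$. The programs MLP($\rho$) are defined in Section 2.

**Theorem 2.** *For every $k\ge2$ and $\varepsilon>0$ there is a binary matrix $X$ with missing entries and $E\neq\emptyset$ such that $\zeta_r(X)\ge((1-1/k)^r-\varepsilon)|E|$ for all $r\geq1$. For every $\rho>0$, its value in* MLP($\rho$) *at rank $k$ is zero if $k\ge3$, and is at most $\varepsilon|E|$ if $k=2$.*

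Section 2 recalls the formulations and the rounding bound. Section 3 defines the matrices behind Theorem 1. Section 4, the main part of the proof, shows that covering zeros is of almost no use on these matrices. Section 5 proves Theorem 2.

## 2. Formulations.

For $\rho>0$, the master LP of [9] at rank $k$ is
$$
\begin{aligned}
(\mathrm{MLP}(\rho))\qquad \zeta_{\mathrm{MLP}(\rho)}=\min_{\xi,q\ge0}\ &\sum_{e\in E}\xi_e+\rho\sum_R|R\cap\overline E|\,q_R\\
\text{s.t. }&\xi_e+\sum_{R\ni e}q_R\ge1\quad(e\in E),\qquad \sum_Rq_R\le k,
\end{aligned}
$$
where $R$ ranges over all nonempty rectangles. Requiring $q$ to be binary gives MIP($\rho$), which charges a zero $\rho$ for each rectangle covering it. Thus $\zeta_k(X)\le\zeta_{\mathrm{MIP}(\rho)}$ for $\rho\ge1$. The relaxations $\mathrm{MLP_F}$ and ELP of the two exponential formulations for the Frobenius objective have the same value as MLP($1/k$) [9, Propositions 3 and 5].

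A *fractional cover* is a nonnegative weighting of rectangles that avoid $\overline E$, in which each element of $E$ receives weight at least 1. Each of the above LPs has value zero exactly when $X$ has a fractional cover of total weight at most $k$. Theorem 1 therefore applies to all of them.

The following upper bounds come from the standard rounding argument for maximum coverage.

**Proposition 1.** *For all $X$, $k$ and $\rho>0$ we have $\zeta_{\mathrm{MIP}(\rho)}\le\zeta_{\mathrm{MLP}(\rho)}+(1-1/k)^k|E|$. If $\zeta_{\mathrm{MLP}(\rho)}=0$, then $\zeta_r(X)\le(1-1/k)^r|E|$ for all $r\geq1$.*

*Proof.* Take an optimal $(\xi,q)$, so that $\xi_e\le1$. Make $k$ independent draws, each returning $R$ with probability $q_R/k$ and nothing with the remaining probability. The expected charge for zeros is at most that of the LP. An entry $e\in E$ is missed with probability at most $(1-(1-\xi_e)/k)^k$, which by convexity is at most $\xi_e+(1-1/k)^k$. For the second claim, make $r$ draws from a fractional cover. ∎

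We also use [9, Lemma 1]: some optimal factorisation treats all copies of a repeated row or column identically. Repeating rows and columns therefore amounts to giving each entry the product of a row weight and a column weight.

## 3. The line–box matrix.

Fix an integer $t\ge2$ and $\varepsilon\in(0,1)$. Let $d$ be a large multiple of $t$, and put
$$p=t/d,\qquad n=d^d.$$
In Sections 3 and 4, all implied constants depend only on $t$ and $\varepsilon$.

A *point* is an element of $[d]^d$. A *line* in direction $c$ consists of the $d$ points obtained by fixing all coordinates except the $c$-th. A *box* is a product $W=W_1\times\dots\times W_d$ of $t$-subsets of $[d]$. There are $n$ points and $n$ lines, and two distinct points lie on at most one common line.

Let $X(t,d)$ have a row for every line $x$ and a column for every box $W$, with a one exactly when $x\cap W\ne\emptyset$. In that case $|x\cap W|=t$.

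All rows have the same number $\Delta$ of ones. The *mass* of a set of entries is its size divided by $\Delta$, so $E$ has mass $n$. For a set $b$ of boxes we put $\nu(b)=|b|/\Delta$. Thus $\nu$ is $p^{-(d-1)}$ times the uniform distribution on boxes.

Call a requirement of the form $i\in W_c$ a *condition*. Meeting a given line imposes $d-1$ conditions, and containing a given point imposes $d$. For $j\ge0$,
$$
\text{the boxes satisfying $d-1+j$ distinct conditions have }\nu\le p^j. \tag{1}
$$

For a point $z$, let $R_z$ be the rectangle formed by the lines through $z$ and the boxes containing $z$. It contains no zeros and has mass $dp=t$. Every one of $X(t,d)$ lies in exactly $t$ of these rectangles. Giving each of them weight $1/t$ yields a **fractional cover of weight $n/t$**. Integral selections do much worse.

**Lemma 1.** *If $P$ is a set of at most $r\le n$ points, then $\bigcup_{z\in P}R_z$ misses ones of total mass at least $n(1-r/n)^t-O(n/d)$.*

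*Proof.* A uniform box meeting $x$ intersects it in a uniform $t$-subset. Comparing with sampling with replacement, the mass missed in row $x$ is at least $(1-|P\cap x|/d)^t-t^2/d$. The average of $|P\cap x|/d$ over all lines is $|P|/n$, and the claim follows by convexity. ∎

## 4. Working with covered zeros.

We now extend Lemma 1 to arbitrary factorisations.

**Proposition 2.** *For fixed $t$ and $\varepsilon$, all sufficiently large multiples $d$ of $t$, and all $r\le n$,*
$$\zeta_r(X(t,d))\ge\Big(\big(1-\tfrac rn\big)^t-\tfrac{8r}n-7\varepsilon\Big)|E|.$$

The proof has three steps. A norm inequality and an entropy argument show that, within a typical rectangle, the row and the column of a covered one have bounded mutual information. It follows that the useful part of each rectangle lies in boundedly many $R_z$. We then keep one of these points per rectangle, and show that the loss is paid for by the zeros that the factorisation covers.

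Fix an optimal factorisation with nonempty rectangles $a_\ell\times b_\ell$, at most $r\le n$ in number, and union $Z$. Every row of $Z$ has at most $2\Delta$ entries, since otherwise deleting that row from all rectangles would reduce the error. In particular, $\nu(b_\ell)\le2$. Partition $E\cap Z$ into sets $E_\ell\subseteq a_\ell\times b_\ell$.

### 4.1. A norm inequality.

**Lemma 2.**

(a) *Let $f\ge0$ be a function on lines, and let $g\ge0$ be a function on boxes supported on at most $2\Delta$ boxes. Then $\sum_{(x,W)\in E}f(x)g(W)\le O(\sqrt\Delta)\,\|f\|_2\|g\|_2$, where both norms are Euclidean.*

(b) *The ones in any rectangle $a\times b$ have mass $O(d^{1/6}|a|^{1/2}\nu(b)^{2/3})$.*

*Proof.* Put $\kappa=6(t+1)^3$, $\sigma=1/(8\kappa)$ and $\gamma_0=4\ln(8\kappa)/\ln d$. Let $s=2+\gamma$ with $\gamma_0\le\gamma\le1$.

We begin with one coordinate. For $f\ge0$ on $[d]\cup\{*\}$ with $\|f\|_2=1$, and a uniform $t$-subset $V$ of $[d]$, we claim that
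$$
\mathbb E\Big(\frac{f(*)}{\sqrt d}+\sum_{i\in V}f(i)\Big)^s\le p\,(1+O(1/d)). \tag{2}
$$
Let $w\in\mathbb R^{2d}$ be the unit vector consisting of $f(1),\dots,f(d)$ and $d$ copies of $f(*)/\sqrt d$. For nonnegative $\lambda_0,\dots,\lambda_t$, the mean value theorem applied between their maximum and their sum gives
$$\Big(\sum_i\lambda_i\Big)^s\le\sum_i\lambda_i^s+3(t+1)^2\sum_{i\ne j}\lambda_i^{1+\gamma}\lambda_j.$$
Apply this to the $t+1$ summands in (2), listing $V$ in random order. With $S_0=\sum w_i$ and $S_1=\sum w_i^{1+\gamma}$, each of the $t(t+1)$ cross terms has expectation at most $2S_0S_1/d^2$. The left side of (2) is therefore at most
$$p\Big(\sum w_i^{2+\gamma}+\frac\kappa dS_0S_1\Big).$$

Let $\theta_1$ be the sum of $w_i^2$ over $d^{-1/4}<w_i\le1/2$, and let $\theta_2$ be the sum over $w_i\le d^{-1/4}$. Since $d^{-\gamma/4}\le\sigma$,
$$\sum w_i^{2+\gamma}\le1-(1-2^{-\gamma})\theta_1-(1-\sigma)\theta_2.$$
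Put $m_1=2+d^{1/4}\theta_1$ and $m_2=\sqrt{2d\theta_2}$. Then $S_0\le m_1+m_2$ and $S_1\le m_1+\sigma m_2$, so
$$\frac\kappa dS_0S_1\le\frac\kappa d\big((1+\sigma^{-1})m_1^2+2\sigma m_2^2\big)\le O(1/d)+O(d^{-1/2})\,\theta_1+\frac{\theta_2}2.$$
As $1-2^{-\gamma}=\Omega(1/\ln d)$, adding the last two displays proves (2).

Next we use the tensorisation step familiar from hypercontractivity [4]. For $s\ge2$, Minkowski's inequality shows that the $\ell^2\to L^s$ norm of a tensor product of operators is at most the product of their norms. Apply this to $d$ copies of the operator in (2), and identify lines with words over $[d]\cup\{*\}$ that contain exactly one $*$. For $f\geq 0$ on lines and $F(W)=\sum_{x:\,x\cap W\ne\emptyset}f(x)$, we get $\mathbb E(F/\sqrt d)^s\le O(p^d)\|f\|_2^s$. Equivalently,
$$\|F\|_{L^s(\nu)}\le O(d^{1/2-1/s})\|f\|_2.$$

Hölder's inequality with $s=3$ gives (b). For (a), take $s=2+\gamma_0$, so that $d^{1/2-1/s}\le8\kappa$. Let $s'\le2$ be the conjugate exponent. The support assumption gives $\|g\|_{L^{s'}(\nu)}\le2\|g\|_{L^2(\nu)}=2\|g\|_2/\sqrt\Delta$. The sum in (a) equals $\Delta\int Fg\,d\nu$, and Hölder's inequality finishes the proof. ∎

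We use (a) in its entropy form, obtained by a standard duality (see [6]). Logarithms are natural. Suppose that $(y,W)$ is a random element of $E$ and that $W$ takes at most $2\Delta$ values. Then
$$
H(y\mid W)+H(W\mid y)=2H(y,W)-H(y)-H(W)\le\ln\Delta+O(1). \tag{3}
$$
Indeed, by Jensen's inequality, half of the middle expression is at most $\ln\sum_E\sqrt{\Pr(y)\Pr(W)}$, and (a) bounds this sum.

### 4.2. An entropy bound.

**Lemma 3.** *Suppose that $E\cap Z$ has mass at least $\varepsilon n$. Let $(y,W)$ be uniform on $E\cap Z$, and let $\ell$ be the index with $(y,W)\in E_\ell$. Then $I(y;W\mid\ell)=O(1)$.*

*Proof.* We adjoin conditionally independent copies, a device used for information inequalities in [17]. Draw the following variables in order. Each depends on the earlier ones only through the variables named in its conditioning.

- Draw $x$ from the law of $y$ given $\ell$.
- Draw $\ell'$ from the law of $\ell$ given $(x,W)$.
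- Given $(\ell',W)$, draw $y'$ uniformly subject to $(y',W)\in E_{\ell'}$.
- Draw $x^*$ from the law of $x$ given $(\ell,\ell')$.
- Given $(\ell,x^*)$, draw $W^*$ uniformly subject to $(x^*,W^*)\in E_\ell$.

Both $(\ell',y',W)$ and $(\ell,x^*,W^*)$ have the law of $(\ell,y,W)$. The law of $(x,x^*,\ell,\ell')$ is symmetric in $\ell$ and $\ell'$. Both $(x,W)$ and $(x,W^*)$ lie in $Z$. Write
$$H_1=H(y\mid\ell),\quad H_2=H(W\mid\ell),\quad H_{12}=H(y,W\mid\ell),\quad h=H(W\mid y),\quad h'=H(W\mid x),$$
$$\omega=H(x\mid\ell,\ell'),\qquad\iota=I(\ell;\ell'\mid x).$$
Each of $y$ and $\ell$ takes at most $n$ values, so $h,H_{12}\ge\ln(\varepsilon\Delta)$. Also $h'\le\ln(2\Delta)$. Since $(y,W)$ determines $\ell$, and $x$ and $W$ are independent given $\ell$,
$$
H(\ell\mid x)=H(\ell\mid y)=h+H_1-H_{12},\qquad H(\ell\mid x,W)=H(\ell\mid x)+H_2-h'. \tag{4}
$$

We first apply (3) to $(x^*,W^*)$ conditionally on $x$. This pair determines $\ell$, so
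$$H(x^*,W^*\mid x)=H(\ell\mid x)+H(x^*\mid x,\ell)+H_{12}-H_1=h+H(x^*\mid x,\ell).$$
Submodularity gives
$$H(x^*,\ell\mid x)+H(x^*,\ell'\mid x)\ge H(x^*,\ell,\ell'\mid x)+H(x^*\mid x),$$
which by symmetry reads $2H(x^*\mid x,\ell)-H(x^*\mid x)\ge\omega-\iota$. Since $H(W^*\mid x)\le\ln(2\Delta)$, inequality (3) yields $2h+\omega-\iota\le2\ln\Delta+O(1)$. Hence
$$\omega-\iota\le O(1). \tag{5}$$

We next apply (3) to $(y',W)$ conditionally on $\ell$. As $(y',W)$ determines $\ell'$,
$$
\begin{aligned}
H(y'\mid W,\ell)&=H(x,\ell'\mid W,\ell)-H(x\mid W,\ell,\ell')+H_{12}-H_2\\
&\ge H_1+H(\ell\mid x,W)-\omega+H_{12}-H_2\\
&=2H_1+h-h'-\omega .
\end{aligned}
$$
The indices $\ell,\ell'$ are independent given $(x,W)$, so (4) gives
$$H(W\mid x,\ell,\ell')=h'+2H(\ell\mid x,W)-\big(2H(\ell\mid x)-\iota\big)=2H_2-h'+\iota.$$
Moreover, $I(W;y'\mid x,\ell,\ell')\le H_1-(H_{12}-H_2)$. Therefore
$$H(W\mid y',\ell)\ge H(W\mid x,\ell,\ell',y')\ge H_2-H_1+H_{12}-h'+\iota.$$
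Substituting both lower bounds into (3) gives
$$H_1+H_2+H_{12}\le\ln\Delta+2h'-h+\omega-\iota+O(1)\le2\ln\Delta+O(1),$$
where we used (5). Subtracting $2H_{12}\ge2\ln(\varepsilon\Delta)$ leaves $H_1+H_2-H_{12}=O(1)$. ∎

### 4.3. Splitting rectangles into pieces.

**Lemma 4.** *There are a constant $M=O(1)$ and sets of points $P_\ell$ such that $|P_\ell|\le M$, every point lies in at most $M$ of the sets, and the* pieces
$$(a_\ell\times b_\ell)\cap R_z\qquad(z\in P_\ell)$$
*are nonempty and cover all of $E\cap Z$ except for mass at most $6\varepsilon n+8r$.*

*Proof.* If $E\cap Z$ has mass below $\varepsilon n$, take every $P_\ell$ empty. Otherwise Lemma 3 applies. Let $T_\ell$ be the mass of $E_\ell$, let $\alpha_\ell(y)$ be its mass in row $y$, and let $N_\ell(W)$ be its number of entries in column $W$. Then $\sum_y\alpha_\ell(y)=\int N_\ell\,d\nu=T_\ell$. When $T_\ell=0$ we take $P_\ell=\emptyset$.

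The random variable $Y=T_\ell/(\alpha_\ell(y)N_\ell(W))$ satisfies $\mathbb E\ln Y=I(y;W\mid\ell)=O(1)$ and $\mathbb E(1/Y)\le1$. Hence $\mathbb E(\ln Y)^+=O(1)$. By Markov's inequality there is a constant $\eta>0$ such that, apart from total mass at most $\varepsilon n$, the entries $(y,W)\in E_\ell$ satisfy
$$\alpha_\ell(y)N_\ell(W)\ge\eta T_\ell. \tag{6}$$

Consider the entries of $E_\ell$ that satisfy (6) and have $m\le N_\ell(W)<2m$. They occupy at most $2m/\eta$ rows, and a set of columns with $\nu\le T_\ell/m$. By Lemma 2(b), their mass is $O(T_\ell^{2/3}(d/m)^{1/6})$. Note that $\sum_\ell T_\ell^{2/3}\le\sum_\ell(1+T_\ell)\le2n$. Summing over $\ell$ and over $m=Dd,2Dd,4Dd,\dots$ therefore gives at most $\varepsilon n$ for a suitable constant $D$.

Call an entry of $E_\ell$ *regular* if it satisfies (6) and $N_\ell(W)<Dd$. The irregular entries have total mass at most $2\varepsilon n$. By (6), the regular entries of $E_\ell$ occupy a set $a'_\ell$ of at most $Dd/\eta$ rows.

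Put $\theta=\eta^2/(2t)$, and call a point *heavy for $\ell$* if at least $\theta d$ lines of $a'_\ell$ pass through it. Two distinct lines share at most one point. Counting pairs of lines shows that at most $M_0=O(1)$ points are heavy for $\ell$.

We now bound the mass of those entries of the sets $E_\ell$ that lie in no $R_z$ with $z$ heavy for $\ell$. Give each ordered triple $(y_1,W),(y_2,W),(y_3,W)$ of entries of $E_\ell$ the weight $1/(\Delta N_\ell(W)^2)$. The triples with a prescribed entry in a prescribed position have total weight $1/\Delta$, which is the mass of that entry. If three distinct lines meet $W$ and pass through $z$, then $z\in W$, and all three entries lie in $R_z$. It thus suffices to bound the weight of three classes of triples.

1. Triples containing an irregular entry have total weight at most $6\varepsilon n$.

2. Triples with a repeated line have weight at most $3\nu(b_\ell)\le6$ for each $\ell$.

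3. The last class consists of regular triples of distinct lines that do not all pass through one heavy point. By (6), $N_\ell(W)^{-2}\le\alpha_\ell(y_1)\alpha_\ell(y_2)/(\eta T_\ell)^2$. Given $y_1\ne y_2$, fewer than $\theta d$ choices of $y_3$ are concurrent with them, and for each the boxes meeting all three lines have $\nu=p$.

   Three distinct lines that are not concurrent impose at least $d+1$ conditions. To see this, note that a set of $d$ conditions containing those of a line either describes a point, or omits one coordinate and doubles another. In the latter case it contains the conditions of only two lines. By (1), the weight of this class for each $\ell$ is at most
   $$\eta^{-2}\big(\theta d\,p+|a'_\ell|\,p^2\big)=\tfrac12+O(1/d)\le1.$$

The mass in question is therefore at most $6\varepsilon n+7r$. Assign every other entry of $E_\ell$ to one heavy point $z$ whose rectangle $R_z$ contains it. Let $P_\ell$ consist of the points that receive mass at least $1/M_0$ from $E_\ell$. This loses further mass at most $r$. The sets $E_\ell$ are disjoint and $R_z$ has mass $t$, so each point lies in at most $tM_0$ of the sets $P_\ell$. Take $M=tM_0$. ∎

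### 4.4. Keeping one piece per rectangle.

In this subsection $W$ is a uniformly random box. For $z\in P_\ell$ put
$$\beta_{\ell z}=\Pr(W\in b_\ell\mid z\in W)>0,\qquad g_{\ell z}=\sum_{u\in P_\ell\setminus\{z\}}\beta_{\ell u},$$
$$\delta_{\ell zc}=\big|\Pr(W\in b_\ell\mid z\in W,\ W_c)-\beta_{\ell z}\big|.$$
Given $z\in W$, the sides $W_1,\dots,W_d$ are independent. The centred conditional expectations of the indicator of $b_\ell$ on the different sides are therefore orthogonal, and their variances sum to at most 1. By Cauchy–Schwarz,
$$\sum_c\mathbb E(\delta_{\ell zc}\mid z\in W)\le\sqrt d. \tag{7}$$

For a line $x$ and a set $V\subseteq x$, let $\Pi(x,V)$ be the set of pairs $(\ell,z)$ with $x\in a_\ell$ and $z\in P_\ell\cap V$. Let $G(x,V)$ be the largest $g_{\ell z}$ over $\Pi(x,V)$, or zero if this set is empty. With $V$ a uniform $t$-subset of $x$, define
$$\Gamma=\sum_x\mathbb E_V\,G(x,V).$$
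Up to small errors, $\Gamma$ is an upper bound on the benefit of using several pieces per rectangle, and a lower bound on its cost.

**Lemma 5.** *The union of the pieces has mass at most $n-n(1-r/n)^t+\Gamma+O(n/\sqrt d)$.*

*Proof.* Let $B(x,V)$ be the sum of $\beta_{\ell z}$ over $\Pi(x,V)$, truncated at 1. Suppose that $x$ has direction $c$. Given $x\cap W=V$, the entry $(x,W)$ lies in a piece with probability at most
$$B(x,V)+\sum_{(\ell,z)\in\Pi(x,V)}\delta_{\ell zc}.$$
Average over $V$ and sum over $x$. There are at most $Mn$ pieces, and by (7) each contributes at most $p\sqrt d$ through the second term. The union of the pieces thus has mass at most $\sum_x\mathbb E_VB(x,V)+O(n/\sqrt d)$.

Independently for each nonempty $P_\ell$, choose one point $z\in P_\ell$ with probability $\beta_{\ell z}/(\beta_{\ell z}+g_{\ell z})$. Let $P$ be the set of chosen points. Fix $x,V$ with $\Pi(x,V)\ne\emptyset$, and write $B,G$ for $B(x,V),G(x,V)$. Then
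$$\Pr(P\cap V=\emptyset)\le\prod_{\Pi(x,V)}\frac{g_{\ell z}}{g_{\ell z}+\beta_{\ell z}}\le\prod_{\Pi(x,V)}\frac{G}{G+\beta_{\ell z}}\le\frac G{G+B}.$$
Since $B^2-G^2\le B$, it follows that $\Pr(P\cap V\ne\emptyset)\ge B/(G+B)\ge B-G$. The bound $B-G$ also holds when $\Pi(x,V)$ is empty.

So the expected mass of $\bigcup_{z\in P}R_z$ is at least $\sum_x\mathbb E_VB(x,V)-\Gamma$. Lemma 1 completes the proof. ∎

**Lemma 6.** *The set $\overline E\cap Z$ has mass at least $\Gamma-O(n/\sqrt d)$.*

*Proof.* Fix a line $x$. For each $z\in x$ with $\Pi(x,\{z\})\ne\emptyset$, choose a pair in that set maximising $g_{\ell z}$. List the chosen pairs as $(\ell_1,z_1),(\ell_2,z_2),\dots$ in nonincreasing order of $g_{\ell z}$. Put $Q_j=P_{\ell_j}\setminus\{z_j\}$ and $Q_{<j}=\bigcup_{i<j}Q_i$. A *flag* is a triple $(x,j,u)$ with $u\in Q_j$. Each line has at most $Md$ flags.

Let $\varphi(i)$ be the probability that a uniform $(t-1)$-subset of a $(d-1)$-set meets a given $i$-subset. Then $\varphi(0)=0$ and $0\le\varphi(i+1)-\varphi(i)\le p$. The point $z_j$ is the first listed point in $V$ with probability $p(1-\varphi(j-1))$. Hence
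$$\Gamma=p\sum_{\text{flags}}\beta_{\ell_ju}\big(1-\varphi(j-1)\big). \tag{8}$$

For a flag, let $F(x,j,u)$ be the set of boxes in $b_{\ell_j}$ that contain $u$ and avoid $x\cup Q_{<j}\cup(Q_j\setminus\{u\})$. For fixed $x$ these sets are pairwise disjoint, and each of their boxes gives a covered zero in row $x$. So $\overline E\cap Z$ has mass at least
$$p\sum_{\text{flags}}\Pr\big(W\in F(x,j,u)\mid u\in W\big). \tag{9}$$
It remains to show that the sum in (9) falls short of the sum in (8) by at most $O(n\sqrt d)$.

Call two distinct points *mates* if they lie in a common $P_\ell$. A point has at most $M^2$ mates. Call a flag *degenerate* if $u\in x\cup Q_{<j}$. In that case $x$ joins $z_j$ to another point that is a mate of $z_j$ or a mate of a mate. There are thus $O(n)$ degenerate flags, and we discard them.

For any other flag, condition on $u\in W$. Each of the following events then has probability $O(1/d)$:

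- $W$ meets $x$;
- $W$ contains another point of $Q_j$;
- $W$ contains a point of $Q_{<j}$ that differs from $u$ in two or more coordinates. There are at most $Md$ such points, each contained with probability at most $p^2$.

Let $U_c$ be the set of points of $Q_{<j}$ that differ from $u$ in coordinate $c$ only. Whether $W$ meets $U_c$ depends only on $W_c$. A union bound gives
$$
\Pr(W\in F(x,j,u)\mid u\in W)\ge\beta_{\ell_ju}\Big(1-\sum_c\varphi(|U_c|)\Big)-\sum_c\mathbb E\big(\delta_{\ell_juc}\,|W\cap U_c|\ \big|\ u\in W\big)-O(1/d).
$$
With $m=\sum_c|U_c|$ and $m^*=\max_c|U_c|$, we also have
$$\sum_c\varphi(|U_c|)\le\varphi(j-1)+p\,(m^*-j+1)^++p\,(m-m^*).$$
The $O(1/d)$ terms sum to $O(n)$. We bound the other three error terms in turn.

*The terms involving $\delta$.* Group the flags by $(\ell_j,z_j,u)$. There are $O(n)$ groups, and the flags of one group have distinct lines through $z_j$. A point $v$ lies in $U_c$ for at most $M^2$ flags of a group, because $x$ must join $z_j$ to a mate of $v$ other than $z_j$. A box containing $u$ has $t-1$ points that differ from $u$ in coordinate $c$ only. By (7), each group contributes at most $M^2t\sqrt d$. The total is $O(n\sqrt d)$.

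*The terms $p(m^*-j+1)^+$.* The quantity $(m^*-j+1)^+$ is at most $M$ times the number of $i<j$ for which two points of $Q_i$ lie on one line through $u$. Such a pair of a flag and an index $i$ is determined by $(z_i,u,z_j)$. There are $n$ choices of $z_i$. There are $O(d)$ choices of $u$, which lies on a line through two mates of $z_i$. There are $O(1)$ choices of $z_j$, which is a mate of $u$. The total is $p\cdot O(nd)=O(n)$.

*The terms $p(m-m^*)$.* We have $(m-m^*)^2\le\sum_c|U_c|(m-|U_c|)$. The right side counts ordered pairs $(v,v')$ taken from different sets $U_c$. Such points differ in exactly two coordinates, so they determine $u$ up to two choices. The nondegenerate flags of a fixed line have distinct points $u$. Over these flags, therefore, $\sum(m-m^*)^2\le2(Md)^2$, and Cauchy–Schwarz gives $\sum(m-m^*)=O(d^{3/2})$. The total over all lines is $p\cdot O(nd^{3/2})=O(n\sqrt d)$. ∎

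### 4.5. Completing the proof.

*Proof of Proposition 2.* The error divided by $\Delta$ equals $n$, minus the mass of $E\cap Z$, plus the mass of $\overline E\cap Z$. When we apply Lemmas 4, 5 and 6, the two terms $\Gamma$ cancel. This leaves at least
$$n(1-r/n)^t-6\varepsilon n-8r-O(n/\sqrt d),$$
and the last term is at most $\varepsilon n$ for large $d$. ∎

*Proof of Theorem 1.* We may assume $\varepsilon<1$. Choose $t>\ln(2/\varepsilon)$ so large that
$$(1-\lambda/t)^t-8\lambda/t\ge e^{-\lambda}-\varepsilon/4\qquad\text{for }0\le\lambda\le\ln(2/\varepsilon).$$
Apply Proposition 2 with $\varepsilon/28$ in place of $\varepsilon$. We obtain a matrix $X_0$ with set of ones $E_0$ and a fractional cover of weight $k_0=n/t$, such that
$$\zeta_r(X_0)\ge(e^{-r/k_0}-\varepsilon/2)|E_0|\qquad\text{for all }r\ge0. \tag{10}$$
For $r>k_0\ln(2/\varepsilon)$ this holds because the right side is negative.

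Let $k$ be large enough that $L=\lfloor k/k_0\rfloor\ge2/\varepsilon$, and put $\Lambda=L|E_0|$. Form a block diagonal matrix from $L$ copies of $X_0$. Repeat each row of the $i$-th block $\Lambda^i$ times and each of its columns $\Lambda^{L-i}$ times. The resulting matrix $X$ has a fractional cover of weight $Lk_0\le k$. Every entry of a diagonal block has weight $\Lambda^L$, so $|E|=\Lambda^{L+1}$.

Take an optimal rank-$r$ factorisation that treats copies identically. If a rectangle contains ones of two blocks $i<j$, it contains a zero of weight $\Lambda^{L+j-i}\ge|E|$, and we are done. Otherwise let $r_i$ be the number of rectangles that contain ones of block $i$, so that $\sum_ir_i\le r$. By (10) and convexity, the error is at least
$$\Lambda^L\sum_i\zeta_{r_i}(X_0)\ge\big(e^{-r/(Lk_0)}-\varepsilon/2\big)|E|.$$
Finally, $e^{-r/(Lk_0)}\ge e^{-(1+1/L)r/k}\ge e^{-r/k}-1/L$, and $1/L\le\varepsilon/2$. ∎

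## 5. Binary matrix completion.

Missing entries let us prescribe which ones may share a rectangle. We place the ones on the diagonal, in the spirit of Orlin's reduction [15], and then follow Kleitman's argument on unions of intersecting families [12].

Let $\mu_\pi$ be the distribution on subsets of $[N]$ that includes each element independently with probability $\pi$. We use two known facts.

- If $\pi\le1/2$, every family of pairwise intersecting nonempty sets has measure at most $\pi$ [2].
- The intersection of downward closed families has measure at least the product of their measures [10].

*Proof of Theorem 2.* We may assume $\varepsilon<1$. If $k=2$, let $\pi=1/2$ and $\tau=(1-\varepsilon)/2$. If $k\ge3$, let $\tau=1/k$ and choose a rational $\pi\in(1/k,1/2]$ close enough to $1/k$ that $(1-\pi)^r\ge(1-1/k)^r-\varepsilon/2$ for all $r$.

Let $S_1,\dots,S_L$ be the subsets of $[N]$ of size at least $\tau N$. Take $N$ large enough that they have total measure at least $1-\varepsilon/2$. Form an $L\times L$ matrix with ones on the diagonal, a zero at $(i,j)$ whenever $S_i\cap S_j=\emptyset$, and all other entries missing. Choose positive integers $w_i$ proportional to $\mu_\pi(S_i)$, and put $\Lambda=\sum_iw_i$. Obtain $X$ by repeating row $i$ exactly $w_i\Lambda^i$ times and column $i$ exactly $\Lambda^{L-i}$ times. Then $|E|=\Lambda^{L+1}$.

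For each $v\in[N]$, the rectangle $\{i:v\in S_i\}\times\{j:v\in S_j\}$ contains no zero. Giving each of these rectangles weight $k/N$ covers every one with weight at least $k\tau$. This proves the claims about the LP.

Take an optimal rank-$r$ factorisation that treats copies identically. Suppose that a rectangle contains $(i,i)$ and $(j,j)$ with $i<j$ and $S_i\cap S_j=\emptyset$. Then it contains the zero $(j,i)$, whose weight is at least $|E|$, and we are done. Otherwise the diagonal entries of each rectangle form an intersecting family. The upward closure of such a family is also intersecting, so its complement is downward closed and has measure at least $1-\pi$. The sets outside all these closures have measure at least $(1-\pi)^r$. Hence at least $((1-\pi)^r-\varepsilon/2)|E|$ ones are uncovered. ∎

**Corollary 1.** *Fix $\rho\ge1$, and consider the supremum of $(\zeta_{\mathrm{MIP}(\rho)}-\zeta_{\mathrm{MLP}(\rho)})/|E|$ at rank $k$, over matrices with $E\ne\emptyset$. If missing entries are allowed, it equals $(1-1/k)^k$ for every $k\ge2$. If they are not allowed, it tends to $1/e$ as $k\to\infty$. Both statements also hold with $\zeta_k(X)$ in place of $\zeta_{\mathrm{MIP}(\rho)}$.*

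*Proof.* Since $\zeta_k(X)\le\zeta_{\mathrm{MIP}(\rho)}$, Proposition 1 gives the upper bounds. Theorems 1 and 2 with $r=k$ give the lower bounds. ∎

## 6. Conclusions and further work.

For large $k$, a master LP value of zero guarantees a rank-$k$ factorisation of relative error $1/e$ and no better, even on fully observed data. The lower bound applies to every factorisation. It therefore cannot be avoided by a different choice of $\rho$, by exact pricing, or by solving the master integer program over more columns. A better worst-case certificate requires a stronger relaxation or branching.

Our matrices are very large, and we have not tried to optimise their size. For matrices without missing entries our result is asymptotic in $k$, and the exact gap at a fixed rank, such as $k=3$, remains open. It would also be useful to find valid inequalities that raise the bound on the line–box matrices while keeping the pricing problem manageable.
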